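# The Price of Two Moments in Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a treatment policy can be learned when outcomes have only a bounded second moment and the policy class may have infinite VC dimension. For every class and every covariate distribution, we determine the minimax regret up to logarithmic factors. The parametric rate is attainable if and only if the VC dimension, counted on groups of positive mass, is finite. For every other learnable class, any moment beyond the second improves the order of the regret. For monotone rules in two covariates, the minimax regret is of exact order $n^{-1/4}$, or $n^{-1/3}$ if average treatment effects are bounded, whereas bounded outcomes permit nearly $n^{-1/2}$. Hold-out selection attains the two-moment rates, while empirical welfare maximization can be polynomially slower.

## 1 Introduction

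Earnings, medical spending, and sales are typical outcomes in treatment choice, and all have long tails. Regret guarantees, however, are usually proved for bounded outcomes (Kitagawa and Tetenov, 2018; Mbakop and Tabord-Meehan, 2021) or sub-Gaussian errors (Athey and Wager, 2021). Ponomarev and Shi (2026), henceforth PS, replace these conditions with a bound on the unconditional second moment and lose nothing in the rate for classes of finite VC dimension. Their Remark 1 suggests that the guarantee extends to many classes of infinite VC dimension. Such classes arise from simple requirements, for example that eligibility be monotone in two measures of need.

In this paper, we ask for which policy classes two moments are enough, and how much is lost for the others. We fix an arbitrary covariate distribution and measure complexity by the metric entropy $H(\varepsilon)$. This is the logarithm of the number of policies needed to reproduce every feasible policy on all but a fraction $\varepsilon$ of the population.

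We obtain two main results. First, under the moment conditions of PS, the minimax regret of *every* class equals
$$\inf_{\varepsilon}\left\{\sqrt{\varepsilon}+\sqrt{H(\varepsilon)/n}\right\}$$
up to logarithmic factors. If conditional average treatment effects are bounded, $\varepsilon$ replaces $\sqrt{\varepsilon}$. The polynomial gains that chaining provides for bounded outcomes are thus unavailable to any rule.

Second, we prove a dichotomy with no logarithmic slack. If the class shatters only boundedly many groups of positive mass, the minimax regret is of order $n^{-1/2}$, and higher moments do not improve it. Otherwise, no rule attains $n^{-1/2}$, and any higher moment makes the regret of strictly smaller order. For entropy of order $\varepsilon^{-\rho}$, we also find the exact regret exponent for every number of moments.

This paper contributes to the literature on learning with large classes of sets. Benedek and Itai (1991) related learnability under a fixed distribution to metric entropy. Tsybakov (2004) and Han (2021) obtained rates for classification, where the loss is bounded. In treatment choice, Mbakop and Tabord-Meehan (2021) derived upper bounds for classes of infinite VC dimension, including monotone rules, and Ai, Wu, and Zhang (2026) use sieves for nonlinear welfare. We are not aware of earlier minimax results for such classes under moment conditions. Section 3.3 gives further comparisons.

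Section 2 describes the model, Section 3 states the general results, Section 4 applies them to specific classes, and Section 5 concludes. The Appendix contains the proofs.

## 2 Setup

We observe $n$ i.i.d. copies of $W=(Y,D,X)$, where $D\in\{0,1\}$ and $Y=Y(D)$. Let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ and $p(x)=P(D=1\mid X=x)$. A policy $\pi:\mathcal X\to\{0,1\}$ yields the welfare gain $V(\pi)=\mathbb E[\pi(X)\tau(X)]$. Given a class $\Pi$ of measurable policies, a rule $\hat\pi_n$ has expected regret
$$R_P(\hat\pi_n)=\sup_{\pi\in\Pi}V(\pi)-\mathbb E_P[V(\hat\pi_n)].$$

Fix a distribution $\mu$ on $\mathcal X$, exponents $q,s\in[2,\infty]$, and constants $\eta\in(0,1/2)$, $B>0$, and $0<B_\tau\leqslant B/\sqrt\eta$.

**Assumption 2.1** (DGP). *The model $\mathbf P$ consists of all distributions satisfying the following conditions.*

1. *(Design) $X\sim\mu$, $D\perp (Y(0),Y(1))\mid X$, and $\eta\leqslant p(X)\leqslant 1-\eta$.*
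2. *(Moments) $\|Y\|_q\leqslant B$ and $\|\tau(X)\|_s\leqslant B_\tau$.*

Unless stated otherwise, $q=2$. The case $s=2$ is then the model of PS for an exogenous binary treatment, and $s=\infty$ describes bounded average effects. The restriction on $B_\tau$ is mild, since the other conditions imply $\|\tau\|_2\leqslant B\sqrt{2/\eta}$. Throughout,
$$\sigma=B/\eta,\qquad \alpha=1-1/s\in[1/2,1].$$

The minimax regret is
$$\mathcal R_n(q)=\inf_{\hat\pi_n}\sup_{P\in\mathbf P}R_P(\hat\pi_n),\qquad \mathcal R_n=\mathcal R_n(2).$$
Rules are jointly measurable, may be randomized, and may use $\mu$ and $p$. Our lower bounds allow them to take values outside $\Pi$, while our upper bounds use rules with values in $\Pi$. Theorem 1 also covers estimated propensity scores.

An *$\varepsilon$-net* is a subset of $\Pi$ that contains, for every $\pi\in\Pi$, some $\pi'$ with $\mu(\pi\neq\pi')\leqslant\varepsilon$. Let $H(\varepsilon)$ be the logarithm of the smallest size of such a net. In particular, $H(1)=0$.

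**Assumption 2.2** (Policy Complexity). *$H(\varepsilon)<\infty$ for all $\varepsilon>0$, and some two policies in $\Pi$ differ on a set of positive mass.*

If the first condition fails, the proof of Theorem 2 shows that $\mathcal R_n$ does not tend to zero.

**Definition 2.1** (Essential VC Dimension). *The class $\Pi$ shatters disjoint measurable cells $A_1,\dots,A_k$ if, for each $b\in\{0,1\}^k$, some $\pi\in\Pi$ equals $b_j$ almost everywhere on $A_j$ for all $j$. Let $VC_\mu(\Pi)$ be the supremum of all $k$ such that $\Pi$ shatters $k$ cells of positive mass.*

In the following examples, $\mu$ is uniform on $[0,1]^d$ with $d\geqslant2$, and $VC_\mu(\Pi)=\infty$. The entropy estimates can be found in Dudley (2014, Chapter 8).

**Example 1** (Monotone Rules). The policies that are nondecreasing in each covariate have $H(\varepsilon)\asymp\varepsilon^{-(d-1)}$. ■

**Example 2** (Convex Rules). The policies with a convex treatment region have $H(\varepsilon)\asymp\varepsilon^{-(d-1)/2}$. For $d=2$, these regions include the rectangle and the ellipse in the simulations of PS. ■

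The letters $c$ and $C$ denote positive universal constants that may change between statements. Constants implicit in $\lesssim$ and $\asymp$ may depend on the class and the model.

## 3 Minimax Regret with Two Moments

### 3.1 Implementation

The upper bound is attained by the Adaptive Welfare Maximization (AWM) rule of PS, applied to nets.

**Algorithm 1** (AWM on Nets).

*Input:* Samples of sizes $n_1$ and $n_2$; a score $\hat\Gamma(w)$, fixed or fitted on separate data; finite $\varepsilon_k$-nets $\Pi_k$ for $k\leqslant K$.

*Output:* A policy $\hat\pi_n^{AWM}\in\Pi$.

1. For each $k$, let $\hat\pi_k$ maximize the average of $\pi(X)\hat\Gamma(W)$ over $\Pi_k$ in the first sample.
2. Return the $\hat\pi_k$ for which this average is largest in the second sample. ■

With known propensity scores, we use
$$\Gamma(W)=g(X,D)\,Y,\qquad g(X,D)=\frac{D-p(X)}{p(X)(1-p(X))}.\tag{1}$$
This score satisfies $\mathbb E[\Gamma\mid X]=\tau(X)$ and $\|\Gamma\|_q\leqslant\sigma$.

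### 3.2 Theoretical Guarantees

Define
$$r_n=\inf_{0<\varepsilon\leqslant1}\left\{B_\tau\varepsilon^{\alpha}+\sigma\sqrt{\frac{H(\varepsilon)}{n}}\right\}.\tag{2}$$

**Theorem 1** (Regret Upper Bound). *Let Assumptions 2.1 and 2.2 hold. Treating $\hat\Gamma$ as fixed, put $\hat\sigma=\|\hat\Gamma\|_2$ and $b=\|\mathbb E_P[\hat\Gamma\mid X]-\tau(X)\|_1$. For every $P\in\mathbf P$,*
$$R_P(\hat\pi_n^{AWM})\leqslant\min_{k\leqslant K}\left(B_\tau\varepsilon_k^\alpha+\hat\sigma\sqrt{\frac{2\log|\Pi_k|}{n_1}}\right)+\hat\sigma\sqrt{\frac{2\log K}{n_2}}+b.$$
*Moreover, $\mathcal R_n\leqslant\sqrt2\,r_n$.*

This bound is elementary. It charges the full variance of the score for every comparison, even between policies that treat almost the same people. With bounded outcomes, doing so is wasteful. Our first main result shows that with two moments it is nearly optimal, whatever the class. Let
$$\lambda(\delta)=\begin{cases}\log(e/\delta)& s=\infty,\\ \log(e/\delta)\,\log\log(e^e/\delta)& s<\infty.\end{cases}$$

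**Theorem 2** (Regret Lower Bound). *Let Assumptions 2.1 and 2.2 hold. For all $n\geqslant1$ and $\delta\in(0,1]$,*
$$\mathcal R_n\geqslant c\min\left\{B_\tau\delta^\alpha,\ \sigma\sqrt{\frac{H(\delta/2)-H(\delta)}{n\,\lambda(\delta)}}\right\}.\tag{3}$$
*Consequently, with $\varepsilon_n=(r_n/(2B_\tau))^{1/\alpha}$,*
$$\frac{c\,r_n}{\sqrt{\lambda(\varepsilon_n)\log(e/\varepsilon_n)}}\leqslant\mathcal R_n\leqslant\sqrt2\,r_n.\tag{4}$$

The lower bound uses randomized experiments with a constant propensity score, in which a first-best policy belongs to $\Pi$. That policy differs from a known one on a small unknown group. The group reveals itself only through rare, large outcomes, which an unconditional variance bound permits.

When $s<\infty$, there is an obstacle. The effect must be large on the unknown group, so the bound on $\|\tau\|_s$ forces it to be much smaller elsewhere. A rule can then have low regret while acting on a far larger group, and low regret does not directly identify the optimal policy. We overcome this by calling the rule repeatedly on simulated outcomes, each time raising the cost of mistakes where it last acted. A doubly logarithmic number of calls recovers the group.

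Our second main result identifies the classes for which two moments suffice.

**Theorem 3** (Dichotomy). *Let Assumptions 2.1 and 2.2 hold.*

1. *For every $s\in[2,\infty]$, with infinite values allowed,*
$$\frac{\sigma}{6}\sqrt{VC_\mu(\Pi)}\leqslant\liminf_{n\to\infty}\sqrt n\,\mathcal R_n\leqslant\sup_{n}\sqrt n\,\mathcal R_n\leqslant C\sigma\sqrt{VC_\mu(\Pi)}.$$
2. *Let $s=2$ and $q>2$. If $VC_\mu(\Pi)<\infty$, then $\mathcal R_n(q)\asymp\mathcal R_n\asymp n^{-1/2}$. Otherwise, $\mathcal R_n(q)/\mathcal R_n\to0$.*

For polynomial entropy, the value of each additional moment can be computed.

**Corollary 1** (Polynomial Entropy). *Suppose $H(\varepsilon)\asymp\varepsilon^{-\rho}$ as $\varepsilon\to0$, with $\rho>0$. Put $\lambda_n=\lambda(1/n)$.*

1. *For every $s\in[2,\infty]$,*
$$(n\lambda_n)^{-\alpha/(2\alpha+\rho)}\lesssim\mathcal R_n\lesssim n^{-\alpha/(2\alpha+\rho)}.\tag{5}$$
2. *For $s=2$ and every $q\in[2,\infty]$, $\mathcal R_n(q)$ equals $n^{-\kappa}$ up to logarithmic factors, where*
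$$\kappa=\min\left\{\frac12,\ \frac{1-1/q}{1+\rho}\right\}.$$
*If $\rho<1-2/q$, then $\mathcal R_n(q)\asymp n^{-1/2}$.*

For convex rules in the plane, for example, the parametric rate is attainable with more than four moments and unattainable with fewer than four.

### 3.3 Discussion

The lower bounds of Kitagawa and Tetenov (2018) and PS place the covariates on a shattered set. For a class of infinite VC dimension, that construction shows only that some restriction on the covariate distribution is needed. Theorems 2 and 3 apply to each given distribution and keep the dependence on $B/\eta$ found by PS.

Han and Wellner (2019) and Kuchibhotla and Patra (2022) study trade-offs between moments and entropy for least squares. Their results concern that estimator, whereas (3) binds every rule. Part 1 of Theorem 3 is related to the fact that universal Donsker classes of sets are VC classes (Durst and Dudley, 1981). Here, heteroskedasticity plays the role of a change of measure. A VC dimension that disregards negligible sets appears in Pestov (2013).

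Combining local packings with Fano's inequality is classical (see Yang and Barron, 1999). Improving a learner through repeated calls is the idea of boosting (Schapire, 1990). The new steps are the construction (A.2) and the recovery scheme in Lemma A.5, which make these ideas work for one-sided regret and an arbitrary class.

Some logarithmic gap in (4) is unavoidable. Threshold rules on $[0,1]$ have $r_n\asymp\sqrt{\log n/n}$ and $\mathcal R_n\asymp n^{-1/2}$. We do not know the best power of the logarithm in (4) for general entropy. For polynomial entropy, Section 4 shows that (5) is exactly sharp when $s=\infty$, and sharp up to the iterated logarithm otherwise.

**Remark 1** (The Uniform Entropy Condition). The extension in Remark 1 of PS assumes a finite entropy integral for $\{\pi\Gamma:\pi\in\Pi\}$, uniformly over finitely supported measures $Q$. Suppose $\Pi$ shatters the covariate values of points $w_1,\dots,w_k$ with $\Gamma(w_j)\ne0$, and take $Q(\{w_j\})\propto\Gamma(w_j)^{-2}$. Then $\|(\pi-\pi')\Gamma\|_{2,Q}^2/\|\Gamma\|_{2,Q}^2$ is the normalized Hamming distance on $\{0,1\}^k$, so the integral is at least $c\sqrt k$. For binary policies, the condition therefore forces finite VC dimension wherever the score can be nonzero. By Theorem 3, no other condition on the class can give a uniform parametric rate when $VC_\mu(\Pi)=\infty$. ■

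**Remark 2** (Unknown Propensity Scores). Let $m(X,D)=\mathbb E[Y\mid X,D]$. Consider the doubly robust score $\hat\Gamma=\tau_{\hat m}+\hat g\,(Y-\hat m)$, where $\tau_{\hat m}(x)=\hat m(x,1)-\hat m(x,0)$ and $|\hat g|\leqslant1/\eta$. Its conditional bias is $-\mathbb E[(\hat g-g)(\hat m-m)\mid X]$. Thus Theorem 1 applies with
$$b\leqslant\|\hat g-g\|_2\|\hat m-m\|_2,\qquad\hat\sigma\leqslant\|\tau_{\hat m}\|_2+(B+\|\hat m-m\|_2)/\eta.$$
If $\hat\sigma$ stays bounded, the upper bound in (5) requires only that the product of first-stage errors be $O(n^{-\alpha/(2\alpha+\rho)})$. ■

## 4 Exact Rates for Specific Classes

### 4.1 Shape Restrictions and Sharpness

**Proposition 1** (Exact Rates). *Let Assumption 2.1 hold with $q=2$.*

1. *In Examples 1 and 2, $\mathcal R_n\asymp n^{-\alpha/(2\alpha+\rho)}$, with $\rho=d-1$ and $\rho=(d-1)/2$, respectively.*
2. *For every $\rho>0$, there are two classes with $H(\varepsilon)\asymp\varepsilon^{-\rho}$ whose minimax regrets are of orders $n^{-\alpha/(2\alpha+\rho)}$ and $(n\log n)^{-\alpha/(2\alpha+\rho)}$.*

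The table lists the exponent $\kappa$ in the rate $n^{-\kappa}$. The last two columns involve no logarithmic factors.

| Policy class | Bounded outcomes | Two moments, bounded effects | Two moments, model of PS |
|---|---|---|---|
| Monotone, $d=2$ | $1/2$ | $1/3$ | $1/4$ |
| Convex, $d=2$ | $1/2$ | $2/5$ | $1/3$ |
| Monotone, $d\geqslant3$ | $1/d$ | $1/(d+1)$ | $1/(2d)$ |
| Convex, $d\geqslant3$ | $2/(d+1)$ | $2/(d+3)$ | $1/(d+1)$ |

### 4.2 The Importance of Selecting Complexity

Run Algorithm 1 with the score (1), smallest $2^{-k}$-nets, $K=\lceil\log_2n\rceil$, and $n_1\asymp n_2\asymp n$. It attains the rates in the last two columns without knowing $s$, $B$, or $B_\tau$. Empirical Welfare Maximization (EWM) over the whole class need not do so. The slow rates also do not depend on letting the DGP change with $n$.

**Proposition 2** (Monotone Rules in the Plane). *Consider Example 1 with $d=2$, $q=2$, and $s=\infty$, so that $\mathcal R_n\asymp n^{-1/3}$.*

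1. *Every EWM rule over $\Pi$ based on the true doubly robust score satisfies $\sup_{P\in\mathbf P}R_P(\hat\pi_n^{EWM})\gtrsim n^{-1/4}$.*
2. *For every sequence of rules and every sequence $b_n\to0$, there is a single $P\in\mathbf P$ with $R_P(\hat\pi_n)\geqslant b_nn^{-1/3}$ for infinitely many $n$.*

## 5 Conclusion

In the model of PS, replacing bounded outcomes by a second moment bound preserves the minimax rate exactly when the essential VC dimension is finite. For richer classes, variance can concentrate on the small groups that distinguish nearby policies, and no rule can improve on a well-chosen finite approximation by more than logarithmic factors. A characterization up to constants for every class remains open. By Proposition 1, it would have to use more than the order of the metric entropy.

## A Appendix

### A.1 Known Results and Some Refinements

We write $P_nf$ and $Pf$ for sample and population means.

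**Lemma A.1** (Finite Classes). *Let $\mathcal F$ be a finite set of policies, $\Gamma$ any square-integrable score, and $\hat\pi$ a maximizer of $P_n(\pi\Gamma)$ over $\mathcal F$. Let $\nu_n$ be the VC dimension of $\mathcal F$ restricted to $X_1,\dots,X_n$. Then*
$$\max_{\mathcal F}P(\pi\Gamma)-\mathbb E[P(\hat\pi\Gamma)]\leqslant\mathbb E\max_{\mathcal F}(P_n-P)(\pi\Gamma)\leqslant\frac{\|\Gamma\|_2}{\sqrt n}\min\left\{\sqrt{2\log|\mathcal F|},\ C\sqrt{\mathbb E\nu_n}\right\}.$$

*Proof.* The first inequality follows from $\max_{\mathcal F}P(\pi\Gamma)\leqslant\mathbb E[P_n(\hat\pi\Gamma)]$. The middle term is unchanged if $\pi$ is replaced by $\pi-1/2$. By symmetrization, it is at most
$$\frac2n\,\mathbb E\max_{\mathcal F}\sum_{i=1}^n e_i\left(\pi(X_i)-\tfrac12\right)\Gamma(W_i),$$
where the $e_i$ are independent random signs. Condition on the sample and put $Z^2=\sum_i\Gamma(W_i)^2$. The sub-Gaussian maximal inequality bounds the expected maximum by $(Z/2)\sqrt{2\log|\mathcal F|}$. Dudley's entropy bound and the covering bound for VC classes also bound it by $CZ\sqrt{\nu_n}$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). The Cauchy–Schwarz inequality completes the proof. ■

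**Lemma A.2** (Fano's Inequality). *If $\iota$ is uniform on $M$ values and can be recovered from the data with probability at least $3/4$, then $I(\iota;\mathrm{data})\geqslant(\log M)/6$.*

*Proof.* The case $M=1$ is trivial. Otherwise, by data processing, the mutual information is at least the Kullback–Leibler divergence of Bernoulli$(3/4)$ from Bernoulli$(1/M)$. This exceeds $0.13$ for $M=2$ and $\frac34\log M-0.57$ for $M\geqslant3$. ■

**Lemma A.3** (Chaining with Higher Moments). *For $q\in[2,\infty]$ and an integer $L\geqslant1$, put $h=n^{-1}\sum_{j=1}^LH(2^{-j})$. Then*
$$\mathcal R_n(q)\leqslant C\sigma\left\{2^{-L(1-1/q)}+\sum_{j=1}^L2^{-j(1/2-1/q)}\sqrt{\frac{H(2^{-j})}{n}}+h^{1-1/q}\right\}.$$

*Proof.* Let $\Pi_j$ be a smallest $2^{-j}$-net, and maximize $P_n(\pi\Gamma)$ over $\Pi_L$ with the score (1). Since $\|\tau\|_q\leqslant\sigma$, Hölder's inequality bounds the approximation error by $\sigma2^{-L(1-1/q)}$. It remains to bound $\mathbb E\max_{\Pi_L}(P_n-P)(\pi\Gamma)$, which is zero if $h=0$.

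Otherwise, put $T=\sigma h^{-1/q}$. The part $\Gamma\mathbf 1(|\Gamma|>T)$ contributes at most $2\mathbb E[|\Gamma|\mathbf 1(|\Gamma|>T)]\leqslant2\sigma h^{1-1/q}$.

For the remaining part, link each $\pi\in\Pi_j$ to a nearest $\pi'\in\Pi_{j-1}$. The $|\Pi_j|$ functions $f=(\pi-\pi')\Gamma\mathbf 1(|\Gamma|\leqslant T)$ are bounded by $T$. By Hölder's inequality, $Pf^2\leqslant \sigma_j^2=\sigma^22^{-(j-1)(1-2/q)}$. Bernstein's maximal inequality (Boucheron, Lugosi, and Massart, 2013, Corollary 2.6 and Theorem 2.10) gives
$$\mathbb E\max_f(P_n-P)f\leqslant\sigma_j\sqrt{2H(2^{-j})/n}+TH(2^{-j})/n.$$
Sum over $j$. The single element of $\Pi_0$ contributes zero in expectation. ■

The next lemma adapts the argument of Ehrenfeucht, Haussler, Kearns, and Valiant (1989), which is based on unobserved points.

**Lemma A.4** (Shattered Cells). *If $\Pi$ shatters $k$ cells, each of mass at least $w>0$, then*
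$$\mathcal R_n\geqslant\tfrac16\min\left\{B_\tau(kw)^\alpha,\ \sigma\sqrt{k/n}\right\}.$$

*Proof.* Put
$$t=\min\left\{B_\tau(kw)^\alpha,\ \sigma\sqrt{k/(2n)}\right\},\qquad a=\frac{t}{kw},\qquad\theta=\frac{\eta a^2kw}{B^2}.$$
Since $kw\leqslant1$ and $\eta B_\tau^2\leqslant B^2$, we have $\theta\leqslant1$. Let $D\sim$ Bernoulli$(\eta)$ be independent of everything else, $Y(0)=0$, and $Y(1)=0$ outside the cells. On $A_j$, let $Y(1)=\zeta_ja\xi/\theta$, where $\zeta_j\in\{-1,1\}$ and $\xi$ is Bernoulli$(\theta w/\mu(A_j))$.

Then $\tau=\zeta_jaw/\mu(A_j)$ on $A_j$, so $\|\tau\|_s\leqslant a(kw)^{1/s}\leqslant B_\tau$. Also $\mathbb E[Y^2]=B^2$, and a first-best policy belongs to $\Pi$.

Draw the signs $\zeta_j$ independently and uniformly. An observation lies in $A_j$ and has $D\xi=1$ with probability $\eta\theta w=t^2/(k\sigma^2)\leqslant1/(2n)$. With probability at least $1/2$, there is no such observation. On that event the sample does not involve $\zeta_j$, and the average loss on $A_j$ is $aw/2$. The Bayes regret is therefore at least $kaw/4=t/4$. ■

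### A.2 Proofs of Theorems 1 and 2

We first construct the distributions used for Theorem 2. Fix $\delta\in(0,1]$. Around each element of a smallest $\delta$-net, take a maximal subset of its $\delta$-ball in $\Pi$ with pairwise distances exceeding $\delta/2$. The union of these subsets is a $\delta/2$-net. Hence there are $\pi_0,\pi_1,\dots,\pi_M\in\Pi$ such that the sets $S_i=\{\pi_i\neq\pi_0\}$, $1\leqslant i\leqslant M$, satisfy
$$\mu(S_i)\leqslant\delta,\qquad\mu(S_i\triangle S_l)>\delta/2\ \ (i\neq l),\qquad\log M\geqslant H(\delta/2)-H(\delta).\tag{A.1}$$

Fix $a>0$ and $\theta\in(0,1]$. Let $X\sim\mu$, $D\sim$ Bernoulli$(\eta)$, and $\xi\sim$ Bernoulli$(\theta)$ be independent. For $S\in\{S_1,\dots,S_M\}$ and a measurable $v:\mathcal X\to[0,1]$, define $P_{S,v}$ by $Y(0)=0$ and
$$Y(1)=a(1-2\pi_0(X))\left\{(1+v(X))\frac{\xi\mathbf 1_S(X)}{\theta}-v(X)\right\}.\tag{A.2}$$

Put $U=D\xi\mathbf 1_S(X)$, and call $(X,D,U)$ a *probe*. The law of a probe does not depend on $v$, and
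$$Y=a(1-2\pi_0(X))\{(1+v(X))U/\theta-Dv(X)\}.$$
So $n$ probes can be turned into a sample from $P_{S,v}$ for any chosen $v$, without knowing $S$.

The term in braces in (A.2) lies in $[0,2/\theta]$ when $\xi\mathbf 1_S=1$ and equals $-v$ otherwise. Thus
$$\tau=a(1-2\pi_0)(\mathbf 1_S-v\mathbf 1_{S^c}),\qquad\mathbb E[Y^2]\leqslant\eta a^2\left(4\delta/\theta+\|v\|_2^2\right).\tag{A.3}$$
The policy that differs from $\pi_0$ exactly on $S$ is first-best and belongs to $\Pi$. A policy that differs from $\pi_0$ exactly on $G$ has regret $a\,\ell_v(G)$, where
$$\ell_v(G)=\mu(S\setminus G)+\int_{G\setminus S}v\,d\mu.$$

**Lemma A.5** (From Regret to Recovery). *Suppose a rule has regret at most $a\delta/320$ under $P_{S,v}$ for all $S\in\{S_1,\dots,S_M\}$ and either*

*(i) for $v\equiv1$, or*

*(ii) for all $v$ with $\|v\|_2^2\leqslant4\delta$.*

*Then some estimator $\hat S$ based on $Jn$ probes satisfies $\mathbb E[\mu(\hat S\triangle S)]\leqslant\delta/16$ for all such $S$. Here $J=1$ in case (i), and $J\leqslant C\log\log(e^e/\delta)$ in case (ii).*

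*Proof.* Case (i) is immediate, since $\ell_1(G)=\mu(G\triangle S)$. For case (ii), put $\gamma=\delta/320$ and $u_0\equiv\delta$. In round $j=0,\dots,J-1$, proceed as follows.

1. Set $v_j=\sqrt{u_j}$, and turn $n$ fresh probes into a sample from $P_{S,v_j}$. Apply the rule, and let $G_j$ be the set where its output differs from $\pi_0$.
2. If $\int_{G_j}v_j\,d\mu>2\delta$, replace $G_j$ by the empty set.
3. Set $u_{j+1}=\sqrt{u_j}$ on $G_j$, and $u_{j+1}=u_j/2$ elsewhere.

We have $0<u_j\leqslant1$ and $\int u_{j+1}\,d\mu\leqslant2\delta+\frac12\int u_j\,d\mu$. By induction, $\|v_j\|_2^2\leqslant4\delta$, so the regret bound applies in each round, conditionally on the past. A replacement in Step 2 lowers the loss, because in that case $\ell_{v_j}(G_j)>2\delta-\mu(S)\geqslant\ell_{v_j}(\emptyset)$. Therefore
$$\mathbb E[\ell_{v_j}(G_j)]\leqslant\gamma.\tag{A.4}$$
Let $\hat S_j=\{u_j\geqslant1/4\}$. We bound its two kinds of error.

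*Points outside $S$.* Put $f_j=\mathbb E\int_{S^c}u_j\,d\mu$. By Step 3 and (A.4), $f_{j+1}\leqslant f_j/2+\gamma$, so $f_j\leqslant2^{-j}\delta+2\gamma$. Markov's inequality gives
$$\sum_{j<J}\mathbb E[\mu(\hat S_j\setminus S)]\leqslant4\sum_{j<J}f_j\leqslant8\delta+8J\gamma.$$

*Points in $S$.* Define
$$z_j(x)=\log_2\max\{\log_2(1/u_j(x)),\,1\}\geqslant0.$$
If $x\in G_j$, then $\log_2(1/u_j(x))$ is halved. In that case $z_j(x)$ does not increase, and it falls by exactly one if $x\notin\hat S_j$. If $x\notin G_j$, then $\log_2(1/u_j(x))$ rises by one, so $z_j(x)$ rises by at most one. In all cases,
$$\mathbf 1(x\notin\hat S_j)\leqslant z_j(x)-z_{j+1}(x)+2\cdot\mathbf 1(x\notin G_j).$$
Sum over $j$, integrate over $S$, and use (A.4). Since $z_0$ is constant,
$$\sum_{j<J}\mathbb E[\mu(S\setminus\hat S_j)]\leqslant\delta z_0+2J\gamma.$$

Take $J=\lceil32(8+z_0)\rceil\leqslant C\log\log(e^e/\delta)$, and let $\hat S=\hat S_j$ for an independent uniform $j\in\{0,\dots,J-1\}$. Then
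$$\mathbb E[\mu(\hat S\triangle S)]\leqslant\frac{\delta(8+z_0)}{J}+10\gamma\leqslant\frac{\delta}{16}.\qquad■$$

**Lemma A.6** (From Recovery to Entropy). *Under the conditions of Lemma A.5,*
$$H(\delta/2)-H(\delta)\leqslant6Jn\,\eta\theta\delta\log(e/\delta).$$

*Proof.* Let $S=S_\iota$, with $\iota$ uniform on $\{1,\dots,M\}$. With probability at least $3/4$, we have $\mu(\hat S\triangle S)\leqslant\delta/4$. By (A.1), the set $S_i$ nearest to $\hat S$ is then $S$. By Lemma A.2, the probes carry mutual information at least $(\log M)/6$ about $\iota$.

The probes are i.i.d. given $\iota$, so this information is at most $Jn\,I(\iota;X,D,U)$. Since $(X,D,\xi)$ is independent of $\iota$,
$$I(\iota;X,D,U)\leqslant I(\iota;U\mid X,D,\xi)\leqslant\mathrm{Ent}(U\mid D\xi),$$
where Ent denotes Shannon entropy. If $D\xi=0$, then $U=0$. If $D\xi=1$, which has probability $\eta\theta$, then $U$ is Bernoulli with some mean $\bar\delta\leqslant\delta$. Its entropy is at most $\bar\delta\log(e/\bar\delta)\leqslant\delta\log(e/\delta)$. Combine these bounds with (A.1). ■

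#### A.2.1 Proof of Theorem 1

By Hölder's inequality, $\sup_\Pi V-\max_{\Pi_k}V\leqslant B_\tau\varepsilon_k^\alpha$. Put $V'(\pi)=P(\pi\hat\Gamma)$. Apply Lemma A.1 to $\Pi_k$ in the first sample and then, conditionally, to $\{\hat\pi_1,\dots,\hat\pi_K\}$ in the second. This gives
$$\max_{\Pi_k}V'-\mathbb E[V'(\hat\pi_n^{AWM})]\leqslant\hat\sigma\sqrt{2\log|\Pi_k|/n_1}+\hat\sigma\sqrt{2\log K/n_2}.$$
For any two policies, $V(\pi)-V(\pi')\leqslant V'(\pi)-V'(\pi')+b$. The first claim follows. For the second, use all $n$ observations, a single smallest $\varepsilon$-net, and the score (1), and optimize over $\varepsilon$. ■

#### A.2.2 Proof of Theorem 2

Fix $r>\mathcal R_n$ and a rule whose maximum regret is at most $r$. Suppose that $r\leqslant B_\tau\delta^\alpha/960$, and set
$$a=320\,r/\delta,\qquad\theta=9\eta a^2\delta/B^2.$$
Then
$$a\sqrt\delta\leqslant a\delta^{1/s}\leqslant B_\tau/3\leqslant B/(3\sqrt\eta),$$
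so $\theta\leqslant1$. By (A.3), $\mathbb E[Y^2]\leqslant\frac49B^2+\eta a^2\|v\|_2^2$.

If $s=\infty$, take $v\equiv1$. Then $\|\tau\|_\infty\leqslant B_\tau$ and $\mathbb E[Y^2]\leqslant\frac59B^2$. If $s<\infty$, take any $v$ with $\|v\|_2^2\leqslant4\delta$. Since $v^s\leqslant v^2$, we get $\|\tau\|_s\leqslant a(5\delta)^{1/s}\leqslant B_\tau$ and $\mathbb E[Y^2]\leqslant\frac89B^2$.

In both cases $P_{S,v}\in\mathbf P$, so Lemma A.6 applies. Because $\eta\theta\delta=960^2r^2/\sigma^2$, it gives
$$H(\delta/2)-H(\delta)\leqslant Cn\lambda(\delta)\,r^2/\sigma^2.$$
Either this inequality holds or $r>B_\tau\delta^\alpha/960$. Letting $r\downarrow\mathcal R_n$ proves (3).

Next, fix $\varepsilon<1$ and put $L=\lceil\log_2(1/\varepsilon)\rceil\leqslant2\log(e/\varepsilon)$. The increments $H(\delta/2)-H(\delta)$ at $\delta=1,2^{-1},\dots,2^{1-L}$ sum to at least $H(\varepsilon)$. One of them is at least $H(\varepsilon)/L$, and all these values of $\delta$ exceed $\varepsilon$. Since $\lambda$ is decreasing, (3) gives
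$$\mathcal R_n\geqslant c\min\left\{B_\tau\varepsilon^\alpha,\ \sigma\sqrt{\frac{H(\varepsilon)}{n\lambda(\varepsilon)\log(e/\varepsilon)}}\right\}.\tag{A.5}$$

Assumption 2.2 implies $0<r_n\leqslant B_\tau$, so $\varepsilon_n\in(0,1)$. We have $B_\tau\varepsilon_n^\alpha=r_n/2$, and (2) then forces $\sigma\sqrt{H(\varepsilon_n)/n}\geqslant r_n/2$. Substituting into (A.5) proves the lower bound in (4). The upper bound is in Theorem 1. ■

### A.3 Proofs of Theorem 3 and Corollary 1

#### A.3.1 Proof of Theorem 3

*Part 1.* For the lower bound, apply Lemma A.4 with any finite $k\leqslant VC_\mu(\Pi)$ and let $n\to\infty$.

For the upper bound, let $\mathcal F$ be a finite $\varepsilon$-net. Almost surely, every $X_i$ lies in an atom of positive mass of the partition generated by $\mathcal F$. If $\mathcal F$ shatters some sample points, it also shatters their atoms, so $\nu_n\leqslant VC_\mu(\Pi)$. By Lemma A.1,
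$$\mathcal R_n\leqslant B_\tau\varepsilon^\alpha+C\sigma\sqrt{VC_\mu(\Pi)/n}.$$
Let $\varepsilon\to0$.

*Part 2.* By Assumption 2.2, $\Pi$ shatters a cell $A$ of positive mass. Let $p\equiv\eta$, $Y(0)=0$, and $Y(1)=0$ off $A$. On $A$, let $Y(1)\in\{-B,B\}$ have mean $B/(4\sqrt n)$ or $-B/(4\sqrt n)$. For large $n$, both distributions lie in the model for every $q$. The two sample laws have Kullback–Leibler divergence at most $3/16$, hence total variation distance at most $1/2$. The two regrets of any rule thus sum to at least $B\mu(A)/(8\sqrt n)$, so
$$\mathcal R_n(q)\gtrsim n^{-1/2}.\tag{A.6}$$
Since $\mathcal R_n(q)\leqslant\mathcal R_n$, this settles the case $VC_\mu(\Pi)<\infty$.

Now let $VC_\mu(\Pi)=\infty$, and write $r=\mathcal R_n$. Then $r\to0$ by Theorem 1, and $nr^2\to\infty$ by Part 1. With $c$ from (A.5), let $L$ be the largest integer such that $cB_\tau2^{-L/2}>r$. Then $2^{-L}\asymp r^2$, and (A.5) gives $H(2^{-j})\lesssim nr^2j^3$ uniformly in $1\leqslant j\leqslant L$. By Lemma A.3,
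$$\frac{\mathcal R_n(q)}{r}\lesssim r^{1-2/q}L^4+\sum_{j=1}^L2^{-j(1/2-1/q)}\sqrt{\frac{H(2^{-j})}{nr^2}}.$$
The first term vanishes because $L\asymp\log(1/r)$. Each summand tends to zero and is bounded by a constant multiple of the summable sequence $2^{-j(1/2-1/q)}j^{3/2}$. Dominated convergence completes the proof. ■

#### A.3.2 Proof of Corollary 1

For a large enough fixed integer $k$, we have $H(\varepsilon)-H(2^k\varepsilon)\gtrsim\varepsilon^{-\rho}$ as $\varepsilon\to0$. Hence, for every small $\varepsilon$,
$$H(\delta/2)-H(\delta)\gtrsim\varepsilon^{-\rho}\quad\text{for some }\delta\in[2\varepsilon,2^k\varepsilon].\tag{A.7}$$

*Part 1.* Use (3) and (A.7) with $\varepsilon=(n\lambda_n)^{-1/(2\alpha+\rho)}$. For the upper bound, use Theorem 1 with $\varepsilon=n^{-1/(2\alpha+\rho)}$.

*Part 2.* Apply Lemma A.3 with $2^L\asymp n^{1/(1+\rho)}$. The resulting bound has order $n^{-1/2}$, $n^{-1/2}\log n$, or $n^{-(1-1/q)/(1+\rho)}$, according as $\rho$ is below, equal to, or above $1-2/q$.

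For the lower bound, use (A.2) with $\theta=1$ and $a=\min\{B,B_\tau\}\delta^{-1/q}/3$. Then $Y(1)=\tau(X)$. For $\|v\|_2^2\leqslant4\delta$, we have $\|\tau\|_q\leqslant a(5\delta)^{1/q}\leqslant\min\{B,B_\tau\}$, so $P_{S,v}$ lies in the model with $q$ moments.

Choose $\delta$ by (A.7) with $\varepsilon=c_0(n\lambda_n)^{-1/(1+\rho)}$. The right-hand side in Lemma A.6 is then at most a constant multiple of $c_0^{1+\rho}\varepsilon^{-\rho}$. For small $c_0$ and large $n$, the conclusion of that lemma fails, so no rule satisfies its hypothesis. Hence
$$\mathcal R_n(q)\geqslant a\delta/320\gtrsim(n\lambda_n)^{-(1-1/q)/(1+\rho)}.$$
Combine this with (A.6). ■

### A.4 Proofs of Propositions 1 and 2

#### A.4.1 Proof of Proposition 1

*Part 1.* The upper bounds follow from (5). For the lower bounds, we apply Lemma A.4 to the usual families of cells.

For monotone rules, divide $[0,1]^d$ into open cubes of side $1/N$. At least $N^{d-1}/d$ of them have the same sum of indices. Points in different cubes of this family are incomparable, so the family is shattered. Here $kw\geqslant1/(dN)$.

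For convex rules, take $k\asymp N^{d-1}$ disjoint caps of the inscribed ball, each of angular radius $\asymp1/N$ and volume $w\asymp N^{-(d+1)}$. Removing any of them from the ball leaves a convex set, so they are shattered. Here $kw\asymp N^{-2}$.

In both cases, Lemma A.4 gives $\mathcal R_n\gtrsim\min\{\varepsilon^\alpha,\sqrt{\varepsilon^{-\rho}/n}\}$, with $\varepsilon=1/N$ or $\varepsilon=1/N^2$. Choose $\varepsilon\asymp n^{-1/(2\alpha+\rho)}$.

*Part 2, first class.* Let $\mu$ be uniform on $[0,1]$. For $j\geqslant1$, split $(2^{-j},2^{1-j}]$ into $\lceil2^{j\rho}\rceil$ equal cells, and let $\Pi$ contain the indicators of all unions of cells. Discarding the intervals with $j>L$ shows that $H(2^{-L})\lesssim2^{L\rho}$. The Varshamov–Gilbert bound within one interval gives the matching lower estimate. Lemma A.4, applied within the interval with $2^{j(2\alpha+\rho)}\asymp n$, shows that the upper bound in (5) is attained.

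*Part 2, second class.* Take jointly independent events $A_{j,i}\subset[0,1]$ with $\mu(A_{j,i})=2^{-j}$, for $j\geqslant1$ and $i\leqslant M_j=\lceil\exp(2^{j\rho})\rceil$. Let $\Pi$ consist of their indicators and the zero policy. The zero policy and the levels $j\leqslant L$ form a $2^{-L}$-net $\mathcal F_L$. Policies of level $j$ are at least $2^{-j}$ apart. Hence $H(\varepsilon)\asymp\varepsilon^{-\rho}$.

Choose $L$ with $2^{L(2\alpha+\rho)}\asymp n\log n$, and put $k=\lceil8\cdot2^{L\rho}/L\rceil$. Fix $k$ sample indices, and let $Z$ count the policies in $\mathcal F_L$ that treat at least half of the corresponding points. Then $Z$ is a sum of independent indicators, and
$$\mathbb E[Z]\leqslant\sum_{j\leqslant L/2}M_j+LM_L2^{k-Lk/4}\leqslant e^{o(k)}.$$
Shattering these points requires $Z\geqslant t=2^{k-1}$. For large $n$, this has probability at most $(e\,\mathbb E[Z]/t)^t\leqslant2^{-t}$. Since $k$ grows at least as a power of $n$, a union bound gives $P(\nu_n\geqslant k)\leqslant n^k2^{-t}\leqslant1/n$. Thus $\mathbb E\nu_n\leqslant k+1$, and Lemma A.1 yields
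$$\mathcal R_n\lesssim2^{-L\alpha}+\sqrt{2^{L\rho}/(Ln)}\asymp(n\log n)^{-\alpha/(2\alpha+\rho)}.$$

For $s=\infty$, this matches (5). For $s<\infty$, independence lets us remove the iterated logarithm. Fix a large $j$, and put $\delta=2^{-j}$ and $M=M_j$. Use (A.2) with
$$\pi_0=0,\quad S_i=A_{j,i},\quad v\equiv\sqrt\delta,\quad a=B_\tau\delta^{-1/s}/3,\quad\theta=9\eta a^2\delta/B^2.$$
These distributions belong to $\mathbf P$, as in Section A.2.2.

Suppose a rule has maximum regret at most $a\delta/8$. With probability at least $3/4$, its treatment region $G$ has $\ell_v(G)\leqslant\delta/2$. For small $\delta$, this implies $\mu(G\cap S)\geqslant\delta/2$ and $\mu(G)\leqslant1/4$, so $\int_G(\mathbf 1_S-\delta)\,d\mu\geqslant\delta/4$. The functions $\mathbf 1_{S_i}-\delta$ are orthogonal, with squared norms at most $\delta$. By Bessel's inequality, for any $G$, at most $16/\delta$ indices satisfy $\int_G(\mathbf 1_{S_i}-\delta)\,d\mu\geqslant\delta/4$.

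We have thus obtained a list of at most $16/\delta$ indices that contains a uniform $\iota$ with probability at least $3/4$. Data processing and the information bound in the proof of Lemma A.6 give
$$\tfrac34\log(M\delta/16)-\log2\leqslant n\eta\theta\delta\log(e/\delta)=n(B_\tau/\sigma)^2\delta^{2\alpha}\log(e/\delta).$$
Since $\log M\geqslant\delta^{-\rho}$, this fails for large $n$ when $\delta$ is a small enough multiple of $(n\log n)^{-1/(2\alpha+\rho)}$. Hence $\mathcal R_n\geqslant a\delta/8\gtrsim(n\log n)^{-\alpha/(2\alpha+\rho)}$. ■

#### A.4.2 Proof of Proposition 2

*Part 1.* Put $k=\lfloor\sqrt n\rfloor$ and $\beta=Bk^{3/2}/(64n)$. Place $k$ disjoint open squares of side $1/(2k)$ with their diagonals on the segment from $(1/4,3/4)$ to $(3/4,1/4)$. Let $A$ be their union. Take $p\equiv1/2$, $Y(0)=0$, and
$$Y(1)=-\beta+B\sqrt k\,\zeta\,\mathbf 1_A(X),$$
where $\zeta$ is a random sign drawn independently for each individual. Then $\tau\equiv-\beta$ and $\mathbb E[Y^2]=(\beta^2+B^2/4)/2$, so $P\in\mathbf P$ for large $n$. The true doubly robust score is $-\beta+2B\sqrt k\,D\zeta\mathbf 1_A(X)$.

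Call a square *favorable* if it contains exactly one treated observation and that observation has $\zeta=1$. With $\omega=1/(8k^2)$, we have $n\omega\in[1/8,1/2]$. A square is therefore favorable with probability $\frac12n\omega(1-\omega)^{n-1}\geqslant1/32$. It follows that, with probability at least $1/64$, at least $k/64$ squares are favorable.

On that event, the smallest monotone policy treating all favorable squares treats no other square. Its empirical welfare is at least $-\beta+2\beta>0$. A policy treating no point of $A$ has empirical welfare at most zero. So EWM treats some point of $A$, and by monotonicity all of $[3/4,1]^2$. Its expected regret is at least $\beta/(16\cdot64)\asymp n^{-1/4}$.

*Part 2.* For each $j\geqslant1$, place $k_j$ disjoint open squares of side $2^{-j}/k_j$ along the part of the line $x_1+x_2=1$ with $x_1\in(2^{-j},2^{1-j})$. This block has mass $t_j=4^{-j}/k_j$. Every assignment of treatments to the squares of all blocks is realized by a monotone policy.

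Let $p\equiv\eta$, $Y(0)=0$, and $Y(1)=0$ outside the squares. On each square of block $j$, let $Y(1)=\pm B_\tau\xi/\theta_j$, with one sign per square. Here $\xi\sim$ Bernoulli$(\theta_j)$ and $\theta_j=2^j\eta B_\tau^2t_j/B^2\leqslant1$. Then $|\tau|\leqslant B_\tau$ and $\mathbb E[Y^2]=\sum_j2^{-j}B^2=B^2$.

An observation falls in a given square of block $j$ with a nonzero outcome with probability $\omega_j=8^jB_\tau^2t_j^3/\sigma^2$. Put $n_j=\lfloor1/(2\omega_j)\rfloor$. As $k_j\to\infty$ with $j$ fixed, $n_j\to\infty$ and $t_jn_j^{1/3}$ has a positive limit. We can therefore choose the $k_j$ so that $n_j$ is strictly increasing and $B_\tau t_j/8\geqslant b_{n_j}n_j^{-1/3}$.

Let $Z_j\in[0,1]$ be the expected loss of $\hat\pi_{n_j}$ on block $j$ divided by $B_\tau t_j$, viewed as a function of the signs. Under independent uniform signs, the argument of Lemma A.4 gives $\mathbb E[Z_j]\geqslant1/4$. By the reverse Fatou lemma, $\mathbb E[\limsup_jZ_j]\geqslant1/4$. Hence some fixed choice of signs has $Z_j\geqslant1/8$ for infinitely many $j$. Losses on the other blocks are nonnegative, so the claim follows. ■
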